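\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[all]{xy}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Kw}{\mathit{Kw}}
\newcommand{\Ew}{\mathit{Ew}}
\newcommand{\Cw}{\mathit{Cw}}
\newcommand{\Ag}{\mathsf{G}}
\newcommand{\BP}{\mathsf{P}}
\newcommand{\LCw}{\mathbf{Cw}}
\newcommand{\LC}{\mathbf{C}}
\newcommand{\Sys}{\mathbb{PLCKWS}5}

\title{Commonly Knowing Whether:\\ A Missing Axiom and Two Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the completeness theorem of Fan, Grossi, Kooi, Su and Verbrugge for `commonly knowing whether' over $\mathcal{S}5$-frames with finitely many agents. Their system, as printed, is incomplete: it lacks the valid axiom $\Cw\phi\leftrightarrow\Cw\neg\phi$. With this axiom added, we give a short and self-contained proof of weak completeness, in which each agent's partition is read off from a finite Boolean algebra. We also reprove their result that, over arbitrary frames, iterated `knowing whether' and common knowledge are incomparable in expressivity. The proof uses one model on the integers and no games.
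\end{abstract}

\section{Introduction}

To know whether a proposition holds is to know its truth value, whichever it may be. In modal logic this notion goes under the name of non-contingency, and it has been studied since the work of Montgomery and Routley~\cite{MR}; see~\cite{FWD} for its epistemic reading. Fan, Grossi, Kooi, Su and Verbrugge~\cite{FGKSV} propose five ways of lifting it to a notion of `commonly knowing whether'. Their main theorem \cite[Thm.~3]{FGKSV} states that a system $\Sys$ is weakly complete over $\mathcal{S}5$ for the first of these, $\Cw\phi:=C\phi\vee C\neg\phi$, where $C$ is common knowledge. They also show that the fifth, $\Cw_5$, cannot be expressed with common knowledge over arbitrary frames \cite[Thm.~5]{FGKSV}. We give simpler proofs of these two theorems.

The first needs a correction. The printed system has the axiom $\Kw_i\phi\leftrightarrow\Kw_i\neg\phi$ for individual agents, but not its counterpart for $\Cw$, and it does not derive the valid formula $\Cw(p\wedge\neg p)$ (Prop.~\ref{prop.incomplete}). So the literal statement is false. We prove it with the counterpart added, for the whole language and any nonempty finite set of agents. This is the weakest possible correction, since every complete extension of the system must derive the added axiom.

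The argument in~\cite{FGKSV} uses a closure operation with seven clauses, a canonical relation that depends on a witness of ignorance, and a lemma about paths. It also takes several results from~\cite{FWD}, including the truth lemma for $\Kw_i$. The closest other work is by Herzig and Perrotin~\cite{HP}, who give a new axiomatization of $\mathcal{S}5$ common knowledge and obtain from it a different system for `commonly knowing whether'. One can indeed approach completeness through common knowledge, since $C\phi$ is equivalent to $\phi\wedge\Cw\phi$. That route requires a completeness proof for common knowledge, followed by a translation of derivations.

Our proof is direct and assumes no earlier completeness theorem. Call $\theta$ \emph{evident} to agent $i$ if $\theta\to\Kw_i\theta$ is derivable. These formulas are closed under the Boolean connectives. They therefore partition the consistent truth assignments to the subformulas of a given formula, and we take this partition as the relation of agent $i$. The set of subformulas need not be enlarged, no successor worlds have to be constructed, and $\Kw_i$ and $\Cw$ form a single case of the truth lemma.

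The ingredients have a long history. The description of common knowledge by partitions and evident events comes from game theory~\cite{Aumann,MS}, and the link between $\mathcal{S}5$ operators and Boolean subalgebras from Halmos~\cite{Halmos}. Applying an induction axiom to a disjunction of finitely many state descriptions is the method of Kozen and Parikh~\cite{KP}, used for common knowledge in~\cite{HM}. That `$\phi$ is true and non-contingent' behaves as a necessity over reflexive frames goes back to~\cite{MR}. Our contribution is to combine these ideas into a short proof.

Section~\ref{sec.definitions} fixes the languages and their semantics. Section~\ref{sec.axiomatization} corrects the system and proves it sound and complete. Section~\ref{sec.expressivity}, which can be read independently of Section~\ref{sec.axiomatization}, treats expressivity. Section~\ref{sec.conclusion} concludes.

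\section{Definitions of `Commonly Knowing Whether'}\label{sec.definitions}

Let $\BP$ be a denumerable set of propositional variables and $\Ag$ a nonempty finite set of agents. With $p\in\BP$ and $i\in\Ag$, we consider three languages from~\cite{FGKSV}:
\[
\begin{array}{ll}
\LCw & \phi::= p\mid\neg\phi\mid(\phi\wedge\phi)\mid\Kw_i\phi\mid\Cw\phi\\
\LCw_5 & \phi::= p\mid\neg\phi\mid(\phi\wedge\phi)\mid\Kw_i\phi\mid\Cw_5\phi\\
\LC & \phi::= p\mid\neg\phi\mid(\phi\wedge\phi)\mid K_i\phi\mid C\phi
\end{array}
\]
The other connectives are the usual abbreviations, and $\Ew\phi$ stands for $\bigwedge_{i\in\Ag}\Kw_i\phi$.

A \emph{model} $\M=\langle W,\{R_i\mid i\in\Ag\},V\rangle$ consists of a nonempty set $W$, binary relations $R_i$ on $W$, and a valuation $V:\BP\to\mathcal{P}(W)$. Write $\twoheadrightarrow$ for the reflexive-transitive closure of $\bigcup_i R_i$. The class of all frames is $\mathcal{K}$, and $\mathcal{S}5$ is the class of frames in which every $R_i$ is an equivalence relation. A formula is \emph{constant} on a set of worlds if it has the same truth value at all of them.

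\begin{definition}
Variables and Boolean connectives are interpreted as usual, and
\[
\begin{array}{lcl}
\M,w\vDash K_i\phi &\Leftrightarrow& \phi\text{ is true throughout }\{v\mid wR_iv\},\\
\M,w\vDash C\phi &\Leftrightarrow& \phi\text{ is true throughout }\{v\mid w\twoheadrightarrow v\},\\
\M,w\vDash \Kw_i\phi &\Leftrightarrow& \phi\text{ is constant on }\{v\mid wR_iv\},\\
\M,w\vDash \Cw\phi &\Leftrightarrow& \phi\text{ is constant on }\{v\mid w\twoheadrightarrow v\},\\
\M,w\vDash \Cw_5\phi &\Leftrightarrow& \M,w\vDash\Kw_{i_1}\cdots\Kw_{i_n}\phi\text{ for all }n\geq1\text{ and }i_1,\dots,i_n\in\Ag.
\end{array}
\]
\end{definition}

\section{Axiomatization}\label{sec.axiomatization}

This section concerns $\LCw$ over $\mathcal{S}5$, where $\twoheadrightarrow$ is also an equivalence relation. We let $\Delta$ range over the operators $\Kw_i$ ($i\in\Ag$) and $\Cw$. The \emph{$\Delta$-cell} of a world is its $R_i$-class if $\Delta=\Kw_i$, and its $\twoheadrightarrow$-class if $\Delta=\Cw$. Thus $\Delta\phi$ holds at $w$ iff $\phi$ is constant on the $\Delta$-cell of $w$.

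\subsection{Proof system and Soundness}

\begin{definition}
The system $\Sys^+$ has all instances of tautologies, modus ponens, and the following schemas and rules, for every $\Delta$ and every $i\in\Ag$:
\[
\begin{array}{ll}
\Delta\phi\wedge\Delta(\phi\to\psi)\wedge\phi\to\Delta\psi & (\Delta\text{-T})\\
\Delta\phi\leftrightarrow\Delta\neg\phi & (\Delta\text{-}{\leftrightarrow})\\
\neg\Kw_i\phi\to\Kw_i\neg\Kw_i\phi & (\text{wKw-5})\\
\Cw\phi\to(\Ew\phi\wedge\Ew\Cw\phi) & (\text{Cw-Mix})\\
\Cw(\phi\to\Ew\phi)\to(\phi\to\Cw\phi) & (\text{Cw-Ind})\\
\text{from }\phi\text{ infer }\Delta\phi & (\Delta\text{-NEC})\\[6pt]
\Delta(\chi\to\phi)\wedge\Delta(\neg\chi\to\phi)\to\Delta\phi & (\Delta\text{-CON})\\
\Delta\phi\to\Delta(\phi\to\psi)\vee\Delta(\neg\phi\to\chi) & (\Delta\text{-DIS})\\
\text{from }\phi\leftrightarrow\psi\text{ infer }\Delta\phi\leftrightarrow\Delta\psi & (\Delta\text{-RE})
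\end{array}
\]
Deleting (Cw-$\leftrightarrow$) gives exactly the system $\Sys$ of \cite[Def.~10]{FGKSV}.
\end{definition}

We first explain why the extra axiom is needed.

\begin{proposition}\label{prop.incomplete}
The valid formula $\Cw(p\wedge\neg p)$ is not derivable in $\Sys$.
\end{proposition}

\begin{proof}
Translate into propositional logic by replacing each $\Kw_i\psi$ with $\top$ and erasing each symbol $\Cw$. Every axiom of $\Sys$ becomes a tautology, and every rule preserves the property of being translated to a tautology. But $\Cw(p\wedge\neg p)$ becomes $p\wedge\neg p$.
\end{proof}

\begin{proposition}\label{prop.sound}
$\Sys^+$ is sound with respect to $\mathcal{S}5$.
\end{proposition}

\begin{proof}
The rules and ($\Delta$-$\leftrightarrow$) are immediate. For the other axioms, `throughout' refers to the $\Delta$-cell of the world of evaluation.

The antecedent of ($\Delta$-T) makes $\phi$ true throughout, so $\psi$ agrees there with the constant formula $\phi\to\psi$. In ($\Delta$-CON), either both implications are true throughout, and so is $\phi$, or one is false throughout, and so is $\phi$. In ($\Delta$-DIS), if $\phi$ is constant, one of the two implications is vacuously true throughout. The axioms (wKw-5) and (Cw-Mix) hold because $\Delta\phi$ is constant on each $\Delta$-cell and each $\Kw_i$-cell lies in a $\Cw$-cell.

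For (Cw-Ind), let $\Cw(\phi\to\Ew\phi)$ and $\phi$ hold at $w$. If $\phi\to\Ew\phi$ is false throughout the $\Cw$-cell of $w$, then $\phi$ is true throughout. Otherwise the implication is true throughout. By reflexivity, the truth of $\phi$ then passes along every edge of the cell, and so spreads from $w$ to the whole cell.
\end{proof}

\subsection{Completeness of $\Sys^+$}

From now on $\vdash$ is derivability in $\Sys^+$, and $\alpha\vdash\beta$ abbreviates $\vdash\alpha\to\beta$.

\begin{definition}
A formula $\theta$ is \emph{$\Delta$-evident} if $\theta\vdash\Delta\theta$. We say \emph{$i$-evident} for $\Kw_i$-evident.
\end{definition}

All the modal derivations we need are in the next lemma.

\begin{lemma}\label{lem.evident}
For all formulas $\theta,\psi$ and all $i\in\Ag$:
\begin{enumerate}
\item[(a)] If $\theta$ is $\Delta$-evident, and $\theta\vdash\psi$ or $\theta\vdash\neg\psi$, then $\theta\vdash\Delta\psi$. In particular, being $\Delta$-evident is preserved under provable equivalence.
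\item[(b)] Boolean combinations of $i$-evident formulas are $i$-evident.
\item[(c)] If $\Delta$ is $\Kw_i$ or $\Cw$, then $\Delta\psi\wedge\psi$ and $\Delta\psi\wedge\neg\psi$ are $i$-evident.
\item[(d)] If $\theta$ is $j$-evident for every $j\in\Ag$, then $\theta$ is $\Cw$-evident.
\end{enumerate}
\end{lemma}

\begin{proof}
By ($\Delta$-NEC) and ($\Delta$-T),
\begin{equation}\label{eq.mono}
\alpha\vdash\beta\quad\text{implies}\quad\alpha\wedge\Delta\alpha\vdash\Delta\beta.
\end{equation}
Applying this to $\alpha\vdash\beta\to(\alpha\wedge\beta)$ and using ($\Delta$-T) again, we get
\begin{equation}\label{eq.conj}
\alpha\wedge\Delta\alpha\wedge\beta\wedge\Delta\beta\vdash\Delta(\alpha\wedge\beta).
\end{equation}

(a) Use \eqref{eq.mono}, followed by ($\Delta$-$\leftrightarrow$) in the case $\theta\vdash\neg\psi$.

(b) Conjunction is covered by \eqref{eq.conj}. For negation, let $\theta$ be $i$-evident, so that $\neg\Kw_i\theta\vdash\neg\theta$. By (wKw-5), $\neg\Kw_i\theta$ is $i$-evident, so (a) gives $\neg\Kw_i\theta\vdash\Kw_i\theta$. Hence $\vdash\Kw_i\theta$, and $\vdash\Kw_i\neg\theta$ by (Kw-$\leftrightarrow$).

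(c) The formula $\Delta\psi$ is $i$-evident and provably implies $\Kw_i\psi$. For $\Delta=\Cw$ this is (Cw-Mix), and for $\Delta=\Kw_i$ it follows from (wKw-5), (b) and (a). By (Kw-$\leftrightarrow$), $\Delta\psi$ also provably implies $\Kw_i\neg\psi$. Now apply \eqref{eq.conj} for the operator $\Kw_i$, with $\alpha=\Delta\psi$ and with $\beta=\psi$ or $\beta=\neg\psi$.

(d) We have $\vdash\theta\to\Ew\theta$. Apply (Cw-NEC) and (Cw-Ind).
\end{proof}

Fix a formula $\phi$ with subformulas $\psi_1,\dots,\psi_n$, and let $B$ be the set of their Boolean combinations. An \emph{atom} is a consistent conjunction $\pm\psi_1\wedge\dots\wedge\pm\psi_n$, where $\pm\psi$ is $\psi$ or $\neg\psi$. Let $W$ be the set of atoms. It is finite, and it is nonempty because the system is consistent. For $\theta\in B$, put
\[
[\theta]=\{w\in W\mid w\vdash\theta\}.
\]
By propositional logic, each atom provably implies exactly one of $\theta$ and $\neg\theta$, and $\theta$ is provably equivalent to the disjunction of $[\theta]$. Hence $[\cdot]$ turns Boolean connectives into the corresponding set operations, and $[\theta]\subseteq[\eta]$ iff $\theta\vdash\eta$. Also, each $X\subseteq W$ is $[\theta]$ for some $\theta\in B$, namely the disjunction of $X$ (read as $\phi\wedge\neg\phi$ if $X$ is empty).

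\begin{definition}
The \emph{canonical model} for $\phi$ is $\M^c=\langle W,\{R_i\mid i\in\Ag\},V\rangle$, where
\begin{enumerate}
\item $wR_iv$ iff $w$ and $v$ provably imply the same $i$-evident formulas of $B$;
\item $V(p)=[p]$ if $p$ occurs in $\phi$, and $V(p)=\emptyset$ otherwise.
\end{enumerate}
\end{definition}

Each $R_i$ is an equivalence relation by its form, so $\M^c$ is an $\mathcal{S}5$-model.

\begin{lemma}\label{lem.cells}
A formula $\theta\in B$ is $i$-evident iff $[\theta]$ is a union of $R_i$-classes.
\end{lemma}

\begin{proof}
`Only if' holds by the definition of $R_i$. For `if', consider the sets $[\eta]$ with $\eta\in B$ and $\eta$ $i$-evident. By (Kw-NEC) and Lemma~\ref{lem.evident}(b), they form a Boolean algebra of subsets of the finite set $W$. The $R_i$-class of $w$ is the intersection of the members containing $w$, so every union of classes is a member. Thus $\theta$ is provably equivalent to an $i$-evident formula, and Lemma~\ref{lem.evident}(a) applies.
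\end{proof}

\begin{lemma}[Truth Lemma]\label{lem.truth}
For every subformula $\chi$ of $\phi$ and every $w\in W$, we have $\M^c,w\vDash\chi$ iff $w\in[\chi]$.
\end{lemma}

\begin{proof}
By induction on $\chi$. Variables and Boolean connectives are immediate. Let $\chi=\Delta\psi$, and let $X$ be the $\Delta$-cell of $w$. By the induction hypothesis, it suffices to show that
\[
w\in[\Delta\psi]\quad\Longleftrightarrow\quad X\subseteq[\psi]\ \text{ or }\ X\subseteq[\neg\psi].
\]

($\Rightarrow$) We have $w\in[\theta]$, where $\theta$ is one of $\Delta\psi\wedge\psi$ and $\Delta\psi\wedge\neg\psi$. By Lemmas~\ref{lem.evident}(c) and~\ref{lem.cells}, $[\theta]$ is closed under $R_i$ if $\Delta=\Kw_i$, and under all the $R_j$ if $\Delta=\Cw$. Hence $X\subseteq[\theta]$.

($\Leftarrow$) Write $X=[\theta]$ with $\theta\in B$. Then $\theta$ is $\Delta$-evident. For $\Delta=\Kw_i$ this is Lemma~\ref{lem.cells}. For $\Delta=\Cw$, the set $X$ is a union of $R_j$-classes for every $j$, so it follows from Lemmas~\ref{lem.cells} and~\ref{lem.evident}(d). By assumption $\theta\vdash\psi$ or $\theta\vdash\neg\psi$, so $\theta\vdash\Delta\psi$ by Lemma~\ref{lem.evident}(a). Hence $w\in X\subseteq[\Delta\psi]$.
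\end{proof}

\begin{theorem}\label{th.complete}
For every nonempty finite set of agents, a $\LCw$-formula is valid over $\mathcal{S}5$ iff it is derivable in $\Sys^+$, that is, in $\Sys$ with the added schema $\Cw\phi\leftrightarrow\Cw\neg\phi$.
\end{theorem}

\begin{proof}
If $\phi$ is valid over $\mathcal{S}5$, it is true everywhere in its canonical model. By Lemma~\ref{lem.truth}, $[\phi]=W=[\phi\vee\neg\phi]$, so $\vdash\phi$. The converse is Prop.~\ref{prop.sound}.
\end{proof}

\begin{remark}
The completeness proof never uses ($\Delta$-CON), ($\Delta$-DIS) or ($\Delta$-RE). They can therefore be removed from $\Sys^+$, for both $\Kw_i$ and $\Cw$, without changing its theorems. The proof also gives every underivable formula with $n$ subformulas an $\mathcal{S}5$-countermodel with at most $2^n$ worlds.
\end{remark}

\section{Expressivity}\label{sec.expressivity}

We now compare $\LCw_5$ and $\LC$ over $\mathcal{K}$. The proof in~\cite{FGKSV} plays a comparison game on two families of trees. We keep its underlying contrast between a world with one successor and a branching world, both far from any failure of $p$. The simplification is to let every world reach every other. Then each formula $C\psi$ has one truth value in the whole model, and no game is needed.

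\begin{definition}
The model $\N$ has the integers as its worlds, and every variable is false exactly at $0$. All agents have the same relation. For $n\geq1$, the only successor of $-n$ is $-n+1$, and the successors of $n$ are $n-1$ and $n$. Every integer is a successor of $0$.
\end{definition}

Omitting the arrows that leave $0$, the model looks as follows:

\medskip
\[
\xymatrix{
\cdots\ar[r] & {-2:p}\ar[r] & {-1:p}\ar[r] & {0:\neg p} &
{1:p}\ar[l]\ar@(ul,ur) & {2:p}\ar[l]\ar@(ul,ur) & \cdots\ar[l]
}
\]

\begin{lemma}\label{lem.far}
For every $\LC$-formula $\phi$ there is $d\geq0$ such that, in $\N$, $\phi$ is constant on $U_d=\{m\in\mathbb{Z}: |m|>d\}$.
\end{lemma}

\begin{proof}
By induction on $\phi$. Variables are constant on $U_0$. For a negation keep the same $d$, and for a conjunction take the larger one. Each world in $U_{d+1}$ has a successor, and all its successors lie in $U_d$. So if $\psi$ is constant on $U_d$, then $K_i\psi$ is constant on $U_{d+1}$. Finally, every world reaches every other through $0$, so $C\psi$ is constant on $\mathbb{Z}$.
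\end{proof}

\begin{lemma}\label{lem.sign}
For every $n\geq1$, we have $\N,-n\vDash\Cw_5p$ and $\N,n\nvDash\Cw_5p$.
\end{lemma}

\begin{proof}
Since $-n$ has only one successor, it satisfies every formula $\Kw_i\psi$, and hence every formula $\Cw_5\psi$.

For the second claim, fix $i\in\Ag$. We show by induction on $k\geq0$ that $\Kw_i^kp$ is false at $k$ and true at every $m>k$. For $k=0$ this is the definition of the valuation. If it holds for $k$, then the two successors of $k+1$ disagree on $\Kw_i^kp$, while both successors of any $m>k+1$ satisfy it. This gives the statement for $k+1$. In particular $\Kw_i^np$ fails at $n$, and so does $\Cw_5p$.
\end{proof}

\begin{theorem}\label{th.expressivity}
Over $\mathcal{K}$, for every nonempty finite set of agents, $\LCw_5$ and $\LC$ are incomparable in expressivity: no $\LC$-formula is equivalent to $\Cw_5p$, and no $\LCw_5$-formula is equivalent to $K_ip$.
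\end{theorem}

\begin{proof}
By Lemma~\ref{lem.far}, any $\LC$-formula has the same value at $n$ and $-n$ for large $n$. By Lemma~\ref{lem.sign}, $\Cw_5p$ does not.

For the other direction we use the single-successor argument of~\cite{FWD,FGKSV}. The worlds $-1$ and $-2$ both satisfy all variables and all formulas $\Kw_j\psi$ and $\Cw_5\psi$. Every $\LCw_5$-formula is a Boolean combination of these, so it has the same value at both worlds. But $K_ip$ is true at $-2$ and false at $-1$.
\end{proof}

\section{Conclusion and Future work}\label{sec.conclusion}

The system of~\cite{FGKSV} becomes weakly complete over $\mathcal{S}5$ once $\Cw\phi\leftrightarrow\Cw\neg\phi$ is added, and the proof reduces to four properties of evident formulas. Over $\mathcal{K}$, a single model separates $\LCw_5$ and $\LC$ in both directions.

Our completeness proof relies on ($\Delta$-T) and (wKw-5), which make the evident formulas a Boolean algebra. It therefore does not address the axiomatization of $\Cw$ or $\Cw_5$ over $\mathcal{K}$, proposed as future work in~\cite{FGKSV}. It would be interesting to know whether an equally small construction exists in those cases.

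\end{document}
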